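\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}

\title{Optimal Rates and the $C^{3/2}$ Threshold for Approximating\\ the Bochner Laplacian on Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the eigenvalues of the Bochner Laplacian of an unknown closed $C^s$ submanifold of $\BR^n$, of dimension $d\ge2$, can be recovered from a point cloud with fill distance $h$. For $s>3/2$, the optimal worst-case error is of order $h^{\min\{s,\,4s-6\}}$. For $s\le 3/2$, no method converges uniformly. The optimal rate is attained by a sparse symmetric Galerkin method built from blended local polynomial charts. It needs no quasi-uniformity, exact tangent spaces, or gap condition, and its error bound covers all eigenvalues up to order $h^{-2}$. For $C^3$ surfaces the error is $O(h^3)$, whereas the conditional bound of Peoples and Harlim for the local curved mesh method has the form $h^2+Nh^3\asymp h$. The matching lower bounds hold near every smooth manifold and for every point cloud.
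\end{abstract}

\section{Introduction}

Eigenvector fields of the Bochner Laplacian provide a natural basis for vector fields on a manifold. In manifold learning, the $d$-dimensional manifold $M\subset\BR^n$ is known only through a set $X$ of $N$ points, so both the metric and the connection must be inferred from the data. The connection involves one more derivative than the metric. One may therefore ask how much regularity is needed to recover the Bochner spectrum, and what accuracy is then possible.

Several point cloud methods are available for Laplacians on vector fields and forms. Singer and Wu \cite{SW} proved spectral convergence of vector diffusion maps, without a rate. Graph connection Laplacians for a given connection are analyzed in \cite{BIKL}, and empirical Hodge Laplacians in \cite{Le}. The symmetric radial basis function method of \cite{HJP} has a spectral rate limited by Monte-Carlo integration, while the moving least-squares method of \cite{LYJ} leads to nonsymmetric matrices. Higher rates are known when a sufficiently smooth surface is given together with a mesh. In that setting, Reusken \cite{Reu} obtained vector Laplace eigenvalue errors of order $h^{k_g+1}+h^{2k}$, for geometry of degree $k_g$ and elements of degree $k$; see \cite{BDO} for the scalar case.

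The work closest to ours is the local curved mesh method of Peoples and Harlim \cite{PH}, which combines local meshes \cite{LLZ} with local polynomial charts \cite{LZ}. Their main theorem concerns a $C^3$ surface in $\BR^3$, quasi-uniform data with fill distance $h$, and exact tangent spaces. It states that
\begin{equation}\label{PHbound}
|\lambda_\ell-\widehat\lambda_{\ell,N}|\le C_{\rm bias}h^2+C_{\rm gap}Nh^3,
\end{equation}
provided that the Crawford number of a certain matrix pencil exceeds a multiple of $Nh^3$. The constant $C_{\rm gap}$ is inversely proportional to that number. Since $N\asymp h^{-2}$, the bound is of order $h$ if $C_{\rm gap}$ is treated as a constant.

In this paper, we find the optimal rate in every dimension $d\ge 2$, in every codimension, and at every H\"older regularity $s>1$. The smallest possible worst-case error over a class of $C^s$ manifolds is
\[
\asymp h^{s}\ \ (s\ge2),\qquad \asymp h^{4s-6}\ \ (\tfrac32<s<2),\qquad \ge c>0\ \ (s=\tfrac32),\qquad =\infty\ \ (s<\tfrac32).
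\]
To attain it, we modify the discretization of \cite{PH}: the local charts are blended into one smooth manifold, and hat functions are replaced by a partition of unity times polynomials. With quadratic charts on a $C^3$ surface, as in \eqref{PHbound}, the error is $O(h^3)$, and none of the other hypotheses is needed. For comparison, even a degree-two surface finite element method on a known smooth surface has geometric error $h^3$ in \cite{Reu}. To our knowledge, the exponent $4s-6$ and the threshold $3/2$ have not appeared before for this spectrum, and the lower bounds are the first for this problem.

Several ingredients come from earlier work. Local polynomial reconstruction with Hausdorff error $h^s$ is developed in \cite{AL,SL}, and computing scalar spectra on such a reconstruction is suggested in \cite{CD}. Our blending is a higher-order version of the zero-set constructions in \cite{FMN,CC}, and the trial space follows \cite{MB}. Integration by parts is used in \cite{HLL} to gain an order in geometric consistency errors. The threshold $C^{3/2}=C^{1,1/2}$ has a precedent in the theory of isometric embeddings. Following work of Borisov, De Lellis and Inauen \cite{DI} showed that it decides whether the Levi-Civita connection of a $C^2$ metric is induced by the ambient one. The quadratic gain in the metric error that we use for $s<2$ is analogous to the mollification estimate of \cite{CDS}. Continuity theorems for connection Laplacian spectra such as \cite{Ho} assume curvature bounds, which are not available when $s<2$.

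Section~\ref{sec:charts} constructs the charts, and Section~\ref{sec:weak} defines the discrete eigenvalue problem. The upper bound is proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{app:bump} contains a computation of the connection on a bumpy manifold, and Appendix~\ref{app:tech} contains the proofs of the geometric lemmas.

\section{Local Chart Learning}\label{sec:charts}

This section describes how a smooth manifold is built from the data by local operations. Fix $2\le d<n$ and $s>1$. We write $C^s=C^{k,s-k}$ with $k=\lceil s\rceil-1$, so that $C^2$ means $C^{1,1}$. The Hausdorff distance is denoted by $d_H$.

\begin{defi}
The class $\mathcal M^s(r,L)$ consists of the closed $d$-dimensional $C^1$ submanifolds $M\subset\BR^n$ such that, for each $z\in M$, the set $M$ agrees in the ball $B(z,r)$ with a graph
\[
\{z+v+f_z(v): v\in T_zM,\ |v|<r\},\qquad f_z(v)\perp T_zM,\quad \|f_z\|_{C^s}\le L.
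\]
A finite set $X\subset \BR^n$ is an \emph{$h$-sample} of $M$ if every point of $M$ is within distance $h$ of $X$, and every point of $X$ is within distance $h^s$ of $M$.
\end{defi}

Every closed $C^s$ submanifold belongs to such a class. Every finite $X\subset M$ with fill distance $h_{X,M}:=\sup_{x\in M}\operatorname{dist}(x,X)\le h$ is an $h$-sample. The inputs of the method are $X$, $d$, $h$, and a degree $m\ge1$. It does not use $s$, $r$, or $L$.

\subsection{Tangent spaces and polynomial charts}

Choose a maximal subset $Y=\{x_i\}\subset X$ with mutual distances at least $h$. Every point of $M$ is at distance less than $2h$ from $Y$, and a ball of radius $Rh$ contains at most $(2R+1)^n$ points of $Y$. Set $K(i)=Y\cap B(x_i,10m^2h)$.

Let $\mathbf t^{(i)}_1,\dots,\mathbf t^{(i)}_d$ be leading orthonormal eigenvectors of $\sum_{y\in K(i)}(y-x_i)(y-x_i)^\top$. Denote their span by $T_i$, the orthogonal projection onto $T_i$ by $P_i$, and put $Q_i=I-P_i$. Let $p_i:T_i\to T_i^\perp$ be the polynomial of degree at most $m$ that minimizes
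\[
\sum_{y\in K(i)}|G_i(y)|^2,\qquad\text{where}\quad G_i(x):=Q_i(x-x_i)-p_i\big(P_i(x-x_i)\big).
\]

\subsection{Blending the charts}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,3]$ and is supported in $[0,4)$. On $U=\bigcup_iB(x_i,3h)$, define the partition of unity
\[
\psi_i(x)=\frac{\chi(|x-x_i|/h)}{\sum_j\chi(|x-x_j|/h)}.
\]
The denominator is at least one, so $|D^k\psi_i|\le C_kh^{-k}$. Let $Q(x)$ be the orthogonal projection onto the $n-d$ leading eigenvectors of $\sum_i\psi_i(x)Q_i$. The \emph{reconstruction at scale $h$} is
\begin{equation}\label{Mhat}
\hM=\Big\{x\in U:\ Q(x)\sum_i\psi_i(x)G_i(x)=0\Big\}.
\end{equation}
Lemma~\ref{lem:blend} shows that, for small $h$, this is a smooth closed manifold. Its chart over $T_i$ is the fixed point of a contraction that involves only data within distance $Ch$ of $x_i$.

\section{Weak-Form Approximation of the Bochner Laplacian}\label{sec:weak}

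For a closed $C^{1,1}$ submanifold $S$ with tangent projection $P$, let $H^1(TS)=\{W\in H^1(S;\BR^n):PW=W\}$ and $\nabla W=P\,DW$. The Bochner Laplacian $\Delta=\nabla^*\nabla$ corresponds to the forms
\[
a(W,V)=\int_S\langle\nabla W,\nabla V\rangle\,d\mathrm{Vol},\qquad b(W,V)=\int_S\langle W,V\rangle\,d\mathrm{Vol}.
\]
Its eigenvalues, counted with multiplicity, are
\begin{equation}\label{minmax}
\lambda_\ell(S)=\min_{E\subset H^1(TS),\ \dim E=\ell}\ \max_{0\ne W\in E}\frac{a(W,W)}{b(W,W)}.
\end{equation}
We write $\lambda_\ell(g)$ for an abstract metric $g$. Below $C^{1,1}$ the second fundamental form need not be a function. In that case, Proposition~\ref{prop:geom} and Remark~\ref{rem:ext} show that $\lambda_\ell$ has a unique continuous extension to $C^s$ manifolds for $s>3/2$.

Let $\widehat P(x)$ be the tangent projection of $\hM$. We use the trial space $\widehat{\mathcal W}_N\subset H^1(T\hM)$ spanned by the fields
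\begin{equation}\label{trial}
\psi_i(x)\,q\big(P_i(x-x_i)/h\big)\,\widehat P(x)\mathbf t^{(i)}_k,\qquad x_i\in Y,\quad 1\le k\le d,
\end{equation}
where $q$ runs over the monomials on $T_i$ of degree at most $m$. Let $\widehat{\mathbf A}$ and $\widehat{\mathbf B}$ be the Gram matrices of these fields for $a$ and $b$ on $\hM$. The estimates $\widehat\lambda_{1,N}\le\widehat\lambda_{2,N}\le\cdots$ are the eigenvalues of
\begin{equation}\label{pencil}
\widehat{\mathbf A}\mathbf W=\lambda\widehat{\mathbf B}\mathbf W,\qquad \mathbf W\perp\ker\widehat{\mathbf B}.
\end{equation}
The constraint discards any linear dependence among the fields \eqref{trial}. Thus $\widehat\lambda_{\ell,N}$ is given by \eqref{minmax} with $E\subset\widehat{\mathcal W}_N$.

\begin{remark}
Both matrices are symmetric and positive semidefinite, have size at most $d\binom{m+d}{d}N$, and have a bounded number of nonzero entries per row. Each entry is an integral over a single chart, so no mesh is needed. As in the analysis of \cite{PH}, we take these integrals to be exact.
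\end{remark}

\section{Convergence of Eigenvalues}\label{sec:conv}

We split the error into the variational error on $\hM$ (Section~\ref{sec:var}) and the error of replacing $M$ by $\hM$ (Section~\ref{sec:geom}). Both rest on the chart estimates of Section~\ref{sec:metric}. The main theorem is stated in Section~\ref{sec:main}.

In this section, $3/2<s\le m+1$, $M\in\mathcal M^s(r,L)$, and $X$ is an $h$-sample with $h\le h_0$. Unless indicated otherwise, the positive constants $h_0,c,C$ depend only on $d,n,m,s,r,L$, and $\chi$. We write $\|\cdot\|$ for the $L^2$ norm and set
\[
\kappa=\max\{1,h^{s-2}\},\qquad \sigma=\min\{s,2s-2\},\qquad\theta=\min\{s,4s-6\}.
\]
Here $\kappa$ is the size of the second fundamental form at scale $h$. Note that
\begin{equation}\label{exponents}
\kappa h^s=h^\sigma,\qquad \kappa^3h^s=h^\theta,\qquad h^s\le\kappa h^2,\qquad \kappa h\to0\ \text{ as }h\to0.
\end{equation}

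\subsection{Chart and metric estimates}\label{sec:metric}

The following two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lem}\label{lem:fit}
In $B(x_i,c)$, the manifold $M$ is a graph $\{x_i+v+f_i(v)\}$ over $T_i$. For $|v|\le30h$ and $k\ge0$,
\[
|f_i-p_i|\le Ch^s,\qquad |D^kp_i|\le C\min\{\kappa h^{2-k},\,1+h^{s-k}\}.
\]
If $|x_i-x_j|\le15h$, then $|Q_i-Q_j|\le C\kappa h$ and $|Q_i(x_j-x_i)|\le C\kappa h^2$.
\end{lem}

\begin{lem}\label{lem:blend}
The set $\hM$ is a smooth closed $d$-dimensional submanifold, and $d_H(M,\hM)\le Ch^s$. On $\mathcal B_i=\{v\in T_i:|v|<10h\}$ there is a smooth $T_i^\perp$-valued function $\hf_i$ whose graph $\Omega_i=\{x_i+v+\hf_i(v)\}$ satisfies $\hM\cap B(x_i,10h)\subset\Omega_i\subset\hM$, and
\begin{equation}\label{fhat}
|D^k\hf_i|\le C_k\min\{\kappa h^{2-k},\,1+h^{s-k}\},\qquad k\ge0.
\end{equation}
\end{lem}

In the chart $\Omega_i$, the metric is $g=I+D\hf_i^\top D\hf_i=I+O(\kappa^2h^2)$. We claim that
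\begin{equation}\label{metric}
|D^kg|\le C_k(1+h^{\sigma-k}).
\end{equation}
Indeed, $D^k(g-I)$ is a sum of products of $D^{j}\hf_i$ and $D^{j'}\hf_i$ with $1\le j\le j'$ and $j+j'=k+2$. If $s\le2$, each product is $O(\kappa^2h^{2-k})=O(h^{\sigma-k})$. If $s>2$ and $j=1$, it is $O(h(1+h^{s-k-1}))$. If $s>2$ and $j\ge2$, then $j,j'\le k$, and it is $O((1+h^{s-j})(1+h^{s-j'}))=O(1+h^{s-k})$.

\subsection{Variational error}\label{sec:var}

The curvature tensor $\Rm$ of $\hM$ and its derivatives may blow up as $h\to0$. We therefore need the classical Bochner estimate with explicit dependence on curvature. The symbol $*$ denotes a linear combination of metric contractions with universal coefficients.

\begin{lem}\label{lem:H2}
For a smooth tensor field $W$ on a closed Riemannian manifold,
\[
\|\nabla^2W\|\le C\big(\|\Delta W\|+\|\Rm\|_\infty\|W\|\big),
\]
where $C$ depends only on the dimension and the tensor type.
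\end{lem}

\begin{proof}
Commute the derivatives in one factor of $|\nabla^2W|^2$, integrate by parts, commute again, and integrate by parts once more. This gives
\[
\|\nabla^2W\|^2=\|\Delta W\|^2+\int\Rm*W*\nabla^2W+\int\Rm*\nabla W*\nabla W.
\]
Now use $\|\nabla W\|^2\le\|W\|\|\Delta W\|$ and Young's inequality.
\end{proof}

\begin{lem}\label{lem:galerkin}
Let $\mu^2=1+\lambda_\ell(\hM)$. If $\mu h\le c$, then $\dim\widehat{\mathcal W}_N\ge\ell$ and
\[
0\le\widehat\lambda_{\ell,N}-\lambda_\ell(\hM)\le C\big(\mu^{2m+2}h^{2m}+h^{2\sigma-2}\big).
\]
\end{lem}

\begin{proof}
Put $\omega_k=\mu^k+h^{\sigma-k}$. Since $1\le\mu\le h^{-1}$, we have $\omega_j\omega_k\le3\omega_{j+k}$. Hence \eqref{metric} and the coordinate formulas for the Christoffel symbols $\Gamma$ and the curvature give
\begin{equation}\label{curv}
|D^k\Gamma|\le C_k\omega_{k+1},\qquad|\nabla^k\Rm|\le C_k\omega_{k+2}.
\end{equation}

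\emph{Regularity.} Let $E_\ell$ be the span of the first $\ell$ eigenvector fields on $\hM$. We claim that
\begin{equation}\label{reg}
\|\nabla^kW\|\le C_k\omega_k\|W\|,\qquad W\in E_\ell.
\end{equation}
This is clear for $k=0,1$. Apply Lemma~\ref{lem:H2} to $\nabla^kW$, and use the commutation formula $\Delta\nabla^kW=\nabla^k\Delta W+\sum_{j=0}^k\nabla^j\Rm*\nabla^{k-j}W$. By \eqref{curv},
\[
\|\nabla^{k+2}W\|\le C_k\Big(\|\nabla^k\Delta W\|+\sum_{j=0}^k\omega_{j+2}\|\nabla^{k-j}W\|\Big).
\]
Since $\Delta W\in E_\ell$ and $\|\Delta W\|\le\mu^2\|W\|$, the claim follows by induction.

\emph{Approximation.} Let $W\in E_\ell$ with $\|W\|=1$. On $\Omega_i$, the field $\widehat P\mathbf t_k^{(i)}$ is the gradient of the coordinate $v_k$. Thus $W=\sum_kw_k\widehat P\mathbf t_k^{(i)}$, where $w=(w_k)$ collects the components of the $1$-form dual to $W$. Expressing partial derivatives through covariant ones and using \eqref{curv}, we obtain
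\[
|D^{m+1}w|\le C\sum_{j=0}^{m+1}\omega_{m+1-j}|\nabla^jW|.
\]
The Bramble--Hilbert lemma \cite[Lemma~4.3.8]{BS} provides polynomials $q=(q_k)$ of degree at most $m$ with
\[
\|w-q\|_{L^2(\mathcal B_i)}+h\|D(w-q)\|_{L^2(\mathcal B_i)}\le Ch^{m+1}\|D^{m+1}w\|_{L^2(\mathcal B_i)}.
\]
Let $V_i=\sum_kq_k\widehat P\mathbf t_k^{(i)}$ and $V=\sum_i\psi_iV_i\in\widehat{\mathcal W}_N$, so that $W-V=\sum_i\psi_i(W-V_i)$. We have $|\Gamma|+|\nabla\psi_i|\le C/h$, and the sets $\Omega_i$ have bounded overlap. With \eqref{reg}, this yields
\begin{equation}\label{approx}
\|\nabla(W-V)\|+h^{-1}\|W-V\|\le Ch^m\omega_{m+1}=C\big(\mu^{m+1}h^m+h^{\sigma-1}\big).
\end{equation}

\emph{Eigenvalues.} We follow the usual Ritz argument \cite{SF}. Let $R$ be the projection onto $\widehat{\mathcal W}_N$ that is orthogonal for $\tilde a=a+\mu^2b$. Let $\varepsilon^2$ be the maximum of $\tilde a(W-RW,W-RW)$ over $W\in E_\ell$ with $\|W\|=1$. Then $\varepsilon$ is bounded by a multiple of the right side of \eqref{approx}. As $\sigma>1$, we have $\varepsilon\le\mu/2$ for small $c$ and $h_0$.

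For such a $W$, the field $Z=(\Delta+\mu^2)^{-1}W$ lies in $E_\ell$ and has norm at most $\mu^{-2}$. Therefore
\[
\|RW\|^2\ge1-2b(W,W-RW)=1-2\tilde a(Z-RZ,W-RW)\ge1-2\varepsilon^2/\mu^2\ge\tfrac12.
\]
So $RE_\ell$ has dimension $\ell$. Since $\tilde a(RW,RW)\le\tilde a(W,W)$, the min-max principle gives
\[
\lambda_\ell(\hM)+\mu^2\le\widehat\lambda_{\ell,N}+\mu^2\le\frac{\lambda_\ell(\hM)+\mu^2}{1-2\varepsilon^2/\mu^2}\le\lambda_\ell(\hM)+\mu^2+8\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Geometric error}\label{sec:geom}

A pointwise comparison of Christoffel symbols costs a derivative of the metric error. The next lemma avoids this loss by moving that derivative onto an eigenvector field. A dot denotes $\partial_t$, and $\II$ denotes the second fundamental form.

\begin{lem}\label{lem:shape}
Let $g_t$, $0\le t\le1$, be a smooth family of metrics on a closed manifold. Then $\lambda(t)=\lambda_\ell(g_t)$ is Lipschitz. For almost every $t$, there is an eigenvector field $W$ for $\lambda(t)$, with $\|W\|=1$, such that
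\begin{equation}\label{shape}
|\dot\lambda|\le C\int|\dot g|\big(|\nabla W|^2+\lambda|W|^2+|W||\nabla^2W|\big)\le C\|\dot g\|_\infty\big(\lambda+\|\Rm\|_\infty\big).
\end{equation}
All quantities refer to $g_t$, and $C$ depends only on $d$. If $g_t$ is induced by a smooth family of immersions $F_t$ into $\BR^n$, then \eqref{shape} also holds with $|\dot F||\II|$ in place of $|\dot g|$ and $|\II|^2$ in place of $|\Rm|$.
\end{lem}

\begin{proof}
The forms $a_t+b_t$ and $b_t$ depend smoothly on $t$ and define equivalent norms on $H^1$ and $L^2$, respectively. By \eqref{minmax}, $\lambda$ is Lipschitz.

Suppose that $\lambda$ is differentiable at $t$. Take $t_k\to t$ and normalized eigenvector fields $W_k$ for $\lambda(t_k)$. They are bounded in $H^2$, so a subsequence converges in $H^1$ to a normalized eigenvector field $W$ for $\lambda(t)$. The two eigenvalue equations give
\[
(\lambda(t_k)-\lambda(t))\,b_{t_k}(W_k,W)=(a_{t_k}-a_t)(W_k,W)-\lambda(t)(b_{t_k}-b_t)(W_k,W).
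\]
Dividing by $t_k-t$, we get $\dot\lambda=\dot a(W,W)-\lambda\dot b(W,W)$. Since $\dot\Gamma^k_{ij}=\frac12g^{kl}(\nabla_i\dot g_{jl}+\nabla_j\dot g_{il}-\nabla_l\dot g_{ij})$, this has the form
\[
\dot\lambda=\int\big(\dot g*\nabla W*\nabla W+\lambda\,\dot g*W*W+\nabla\dot g*W*\nabla W\big).
\]
Integrating the last term by parts proves the first inequality. Lemma~\ref{lem:H2} gives the second.

For immersions, precompose $F_t$ with the flow that cancels the tangential part of $\dot F$. This leaves the spectrum unchanged. The velocity is now normal, so $\dot g=-2\langle\dot F,\II\rangle$. Finally, $|\Rm|\le C|\II|^2$ by the Gauss equation.
\end{proof}

Since $M$ may have unbounded curvature, we apply this lemma only between reconstructions at comparable scales. The deformation is supplied by the next lemma, whose proof is in Appendix~\ref{app:tech}.

\begin{lem}\label{lem:proj}
Let $\Sigma$ be the reconstruction from an $h'$-sample of $M$ at a scale $h'\in[h/2,h]$. If $s=2$, we also allow $\Sigma=M$. The nearest point projection $\pi$ onto $\hM$ is smooth near $\Sigma$ and restricts to a diffeomorphism $\Sigma\to\hM$. For $x\in\Sigma$ and $\xi\in T_x\Sigma$,
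\[
|\pi(x)-x|\le Ch^s,\qquad|D\pi(x)\xi-\xi|\le C\kappa h|\xi|,\qquad|D^2\pi(x)|\le C\kappa.
\]
\end{lem}

\begin{prop}\label{prop:geom}
For each $\ell\ge1$, there is a number $\lambda_\ell^*(M)$, independent of $h$ and $X$, such that
\begin{equation}\label{geom}
|\lambda_\ell(\hM)-\lambda_\ell^*(M)|\le C\big(h^\theta+h^\sigma\lambda_\ell^*(M)\big).
\end{equation}
If $M$ is $C^{1,1}$, and in particular if $s\ge2$, then $\lambda_\ell^*(M)=\lambda_\ell(M)$.
\end{prop}

\begin{proof}
\emph{One scale.} Let $\Sigma$ be a reconstruction as in Lemma~\ref{lem:proj}, and set $F_t=(1-t)\,\id+t\pi$ on $\Sigma$. Then $|DF_t\xi-\xi|\le C\kappa h|\xi|$, so $F_t$ is an immersion, and $|\dot F|\le Ch^s$. A unit-speed geodesic $\gamma$ of $\Sigma$ satisfies $|\gamma''|\le C\kappa$ by \eqref{fhat}. Hence $|(F_t\circ\gamma)''|\le C\kappa$, and taking normal parts gives $|\II|\le C\kappa$ for every $F_t$. Lemma~\ref{lem:shape} yields $|\dot\lambda|\le C\kappa h^s(\lambda+\kappa^2)$. By Gr\"onwall's inequality and \eqref{exponents},
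\begin{equation}\label{onestep}
|\lambda_\ell(\Sigma)-\lambda_\ell(\hM)|\le C\big(h^\theta+h^\sigma\lambda_\ell(\hM)\big).
\end{equation}

\emph{All scales.} Let $S_0=\hM$. For $j\ge1$, let $S_j$ be the reconstruction at scale $2^{-j}h$ from any $2^{-j}h$-sample of $M$. These auxiliary samples are used only in the proof. Apply \eqref{onestep} to consecutive terms. Since $\sigma,\theta>0$, iteration gives $\lambda_\ell(S_j)\le C(\lambda_\ell(S_0)+h^\theta)$. Summing the geometric series then shows that $\lambda_\ell(S_j)$ has a limit $\lambda_\ell^*$, with
\[
|\lambda_\ell^*-\lambda_\ell(\hM)|\le C\big(h^\theta+h^\sigma\lambda_\ell(\hM)\big).
\]
When $Ch_0^\sigma\le1/2$, this implies \eqref{geom}. Any two such sequences have, after a shift of index, scales within a factor of two. By \eqref{onestep}, they have the same limit.

\emph{The limit for $C^{1,1}$ manifolds.} The reconstruction does not depend on $s$. We may thus take $X\subset M$, apply Lemma~\ref{lem:proj} with $s=2$ and $\Sigma=M$, and let constants depend on $M$. Let $P$ be the tangent projection of $M$ and $P'=\widehat P\circ\pi$. Then $|P-P'|\le Ch$ and $|DP|+|DP'|\le C$. For $W\in H^1(TM)$, the identity $P'(DP')P'=0$ gives
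\[
P'D(P'W)-P\,DW=P'(DP')(P-P')W+(P'-P)DW.
\]
Since $DW=(DP)W+\nabla W$, the right side is at most $Ch(|W|+|\nabla W|)$. Also, $|P'W-W|\le Ch|W|$, and $\pi$ distorts the metric by a factor $1+O(h)$. Using the isomorphism $W\mapsto(P'W)\circ\pi^{-1}$ in \eqref{minmax}, we conclude that $\lambda_\ell(\hM)\to\lambda_\ell(M)$ as $h\to0$.
\end{proof}

\begin{remark}\label{rem:ext}
Take $h=h_0$ in \eqref{geom}, and test \eqref{minmax} on $\hM$ with $\ell$ disjointly supported fields in one chart. This shows that $\lambda_\ell^*\le C_\ell$ on $\mathcal M^s(r,L)$. If $M,M'$ are in this class and $d_H(M,M')=h^s$ is small, they have a common $h$-sample. Hence \eqref{geom} gives
\[
|\lambda_\ell^*(M)-\lambda_\ell^*(M')|\le C_\ell\,d_H(M,M')^{\theta/s}.
\]
By mollifying an embedding, any closed $C^s$ manifold is a Hausdorff limit of smooth manifolds in one class $\mathcal M^s(r',L')$. So $\lambda_\ell^*$ is the only extension of $\lambda_\ell$ that is continuous on these classes. We denote it by $\lambda_\ell$ from now on.
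\end{remark}

\subsection{Main result}\label{sec:main}

\begin{theo}\label{main}
Let $2\le d<n$, $3/2<s\le m+1$, and $M\in\mathcal M^s(r,L)$. Let $X$ be any $h$-sample of $M$ with $h\le h_0$. For every $\ell$ such that $\lambda_\ell=\lambda_\ell(M)\le ch^{-2}$, the $\ell$th eigenvalue of \eqref{pencil} satisfies
\[
|\lambda_\ell-\widehat\lambda_{\ell,N}|\le C\Big(h^{\min\{s,\,4s-6\}}+\lambda_\ell\,h^{\min\{s,\,2s-2\}}+\lambda_\ell^{m+1}h^{2m}\Big).
\]
The constants $h_0,c,C$ depend only on $d,n,m,s,r,L$, and $\chi$. In particular, for fixed $\ell$ and small $h$, the error is at most $C_\ell h^{\min\{s,\,4s-6\}}$, uniformly over the class.
\end{theo}

\begin{proof}
By Proposition~\ref{prop:geom}, $1+\lambda_\ell(\hM)\le C(1+\lambda_\ell)$. So Lemma~\ref{lem:galerkin} applies after decreasing $c$ and $h_0$. Add its bound to \eqref{geom}, and note that each of $2m$, $2\sigma-2$, and $\sigma$ is at least $\theta$. The last assertion uses the bound $\lambda_\ell\le C_\ell$ of Remark~\ref{rem:ext}.
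\end{proof}

For $d=2$, $n=3$, $s=3$, and $m=2$, the bound is $C((1+\lambda_\ell)h^3+\lambda_\ell^3h^4)$, which should be compared with \eqref{PHbound}. Removing the Crawford number hypothesis matters here. For a pencil $(\mathbf A,\mathbf B)$, this number is $\min_{|\mathbf x|=1}((\mathbf x^\top\mathbf A\mathbf x)^2+(\mathbf x^\top\mathbf B\mathbf x)^2)^{1/2}$. A quasi-uniform hat function mass matrix on a surface has norm $O(h^2)$. Testing with the lowest eigenvector shows that the Crawford number is then $O(h^2)$, which is eventually smaller than $Nh^3\asymp h$.

Since no separation of the data is assumed, the theorem applies directly to random samples.

\begin{cor}\label{cor:iid}
In the setting of Theorem~\ref{main}, let $X$ consist of $N$ independent points drawn from a density $p\ge p_0>0$ on $M$. Take $h=C_1(\log N/N)^{1/d}$ with $C_1$ large. For fixed $\ell$ and large $N$, with probability at least $1-1/N$,
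\[
|\lambda_\ell-\widehat\lambda_{\ell,N}|\le C_\ell(\log N/N)^{\theta/d}.
\]
The constants now also depend on $p_0$. For $C^3$ surfaces, the rate is $(\log N/N)^{3/2}$.
\end{cor}

\begin{proof}
Cover $M$ by at most $Ch^{-d}$ balls of radius $h/2$ centered on $M$. Each has probability at least $ch^d$. Hence $h_{X,M}>h$ has probability at most $Ch^{-d}e^{-cNh^d}\le1/N$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that no estimator improves on the rate in Theorem~\ref{main}. As usual in optimal recovery, we perturb the unknown object without changing the data. Our perturbations fix a neighborhood of each data point, so the bounds remain valid if exact tangent spaces and curvatures are supplied there.

In this section, $M\subset\BR^n$ is a fixed smooth closed manifold of dimension $d\ge2$ with metric $g$, and $X\subset M$ is any set of $N\ge1$ points. We put
\[
\epsilon=\zeta N^{-1/d},
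\]
with $\zeta>0$ small. Constants may depend on $M$, $s$, and $\ell$, but not on $X$, $N$, or $\zeta$.

Let $\mathcal N$ be the $3\epsilon$-neighborhood of $X$ in $M$, for the Euclidean distance. Its volume is at most $C\zeta^d$. H\"older's inequality, the embedding $H^1\subset L^{2d/(d-1)}$, and Kato's inequality $|\nabla|W||\le|\nabla W|$ give
\begin{equation}\label{smallset}
\int_{\mathcal N}|W|^2\le C\zeta\|W\|_{H^1}^2,\qquad\|W\|_{H^1}^2:=\|W\|^2+\|\nabla W\|^2,
\end{equation}
for every tensor field $W$. The constant is uniform over metrics between $g/2$ and $2g$.

\subsection{Dilation away from the data}

\begin{prop}\label{prop:smooth}
Let $s\ge2$, $\delta>0$, and $\lambda_\ell(M)>0$. There is a smooth embedding $F$, equal to the identity near $X$, with $\|F-\id\|_{C^s}\le\delta$ and
\[
\lambda_\ell(F(M))\le\lambda_\ell(M)-cN^{-s/d},\qquad c=c(M,s,\ell,\delta)>0.
\]
\end{prop}

\begin{proof}
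Mollify the indicator of the $2\epsilon$-neighborhood of $X$ in $\BR^n$. This gives a function $\chi_X$ on $M$ that equals one near $X$, vanishes outside $\mathcal N$, and has derivatives of order $k$ bounded by $C_k\epsilon^{-k}$. With $\tau=\delta_1\epsilon^s$, set
\[
F_t(x)=x+\tau\big(1-t\chi_X(x)\big)x,\qquad0\le t\le1.
\]
Then $\|F_t-\id\|_{C^s}\le C\delta_1\le\delta$ for a small fixed $\delta_1$. The $F_t$ are therefore embeddings with $|\II|\le C$ and with metrics between $g/2$ and $2g$. The map $F=F_1$ is the identity near $X$.

Since $F_0$ is a dilation, $\lambda(0)=(1+\tau)^{-2}\lambda_\ell(M)\le(1-\tau)\lambda_\ell(M)$. Lemma~\ref{lem:shape} shows that $\lambda(t)\le C$, so the eigenvector fields in \eqref{shape} are bounded in $H^2$ by Lemma~\ref{lem:H2}. The velocity $\dot F$ is $O(\tau)$ and vanishes outside $\mathcal N$. Applying \eqref{smallset} to $W$ and $\nabla W$ in the first inequality of \eqref{shape}, we get $|\dot\lambda|\le C\tau\zeta^{1/2}$. For a small fixed $\zeta$, it follows that $\lambda(1)\le(1-\tau/2)\lambda_\ell(M)$.
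\end{proof}

\subsection{Radial bumps}

When $s<2$, a different effect dominates. Small bumps barely change the metric, but their effect on the connection acts as a positive potential.

Fix $\phi\in C_c^\infty((-1,1))$ that does not vanish identically on $[0,1)$. Take a maximal $2\epsilon$-separated set in $M$ for the geodesic distance. Discard the points whose open geodesic $\epsilon$-ball meets $X$, and call the remaining ones $z_j$. The $\epsilon$-balls about the $z_j$ are disjoint, and the $2\epsilon$-balls cover $M\setminus\mathcal N$ with bounded overlap.

Let $\rho_j$ be the geodesic distance to $z_j$, and let $\nu_j$ be a unit normal at $z_j$. For a parameter $\beta>0$, put $\tau=\beta^{1/2}\epsilon^{3/2}$ and $\eta=\tau^2/\epsilon^2=\beta\epsilon$, and define
\[
\varphi_j=\tau\phi(\rho_j^2/\epsilon^2),\qquad\varphi=\sum_j\varphi_j,\qquad F(x)=x+\sum_j\varphi_j(x)\nu_j.
\]
Then $F$ is the identity near $X$. The derivatives of $F-\id$ of order $k$ are $O(\tau\epsilon^{-k})$, so
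\begin{equation}\label{Fnorm}
\|F-\id\|_{C^s}\le C\beta^{1/2}\epsilon^{3/2-s}.
\end{equation}
The potential will be expressed through the smooth function
\[
u=-\eta\sum_j\int_{\rho_j^2/\epsilon^2}^\infty\phi'(t)^2\,dt.
\]
It satisfies $|u|\le C\eta$, and $|\nabla u|=2\beta(\rho_j/\epsilon)\phi'(\rho_j^2/\epsilon^2)^2$ on the $j$th ball. The next lemma is proved in Appendix~\ref{app:bump}.

\begin{lem}\label{lem:energy}
Let $g_1=g+d\varphi\otimes d\varphi$, and let $J=(I+\nabla\varphi\otimes d\varphi)^{-1/2}$, which is an isometry from $(TM,g)$ to $(TM,g_1)$. If $\epsilon\le\beta\le\beta_0$ and $\epsilon$ is small, then
\begin{align*}
a_{g_1}(JW,JW)&\ge\|\nabla W\|^2+\int_M|\nabla u|^2|W|^2-C\eta\|W\|_{H^1}^2,\\
b_{g_1}(JW,JW)&\le(1+C\eta)\|W\|^2.
\end{align*}
The right sides refer to $g$. The constant $C$ and the smallness of $\epsilon$ depend on $M,\phi,\beta_0$.
\end{lem}

\begin{prop}\label{prop:rough}
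There is $c_0=c_0(M,\phi)>0$ with the following property. For every $\beta_0\ge1$ and $\ell\ge1$, there is $\zeta_0>0$ such that, whenever $\beta\le\beta_0$, $\zeta\le\zeta_0$, and $\epsilon/\beta\le\zeta_0$, the map $F$ is an embedding and
\[
\lambda_\ell(F(M))\ge\lambda_\ell(M)+c_0\beta^2.
\]
\end{prop}

\begin{proof}
The map $F$ is an embedding because $F-\id$ and its first derivatives are $O(\sqrt\eta)$. Each $\epsilon$-ball contains a set $S_j$ of volume at least $c\epsilon^d$ on which $|\nabla u|\ge c\beta$. The Poincar\'e inequality for $|W|$ gives
\[
\int_{\{\rho_j<2\epsilon\}}|W|^2\le C\int_{S_j}|W|^2+C\epsilon^2\int_{\{\rho_j<2\epsilon\}}|\nabla W|^2.
\]
Sum over $j$, add \eqref{smallset}, and use $\epsilon^2\le\zeta$. For some $c_0$ depending only on $M$ and $\phi$, we obtain
\[
\int_M|\nabla u|^2|W|^2\ge2c_0\beta^2\|W\|^2-C\zeta\beta^2\|W\|_{H^1}^2.
\]
From here on, $C$ may also depend on $\beta_0$ and $\ell$. Lemma~\ref{lem:energy} and \eqref{minmax} imply
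\begin{equation}\label{g1}
\lambda_\ell(g_1)\ge\lambda_\ell(M)+2c_0\beta^2-C(\zeta\beta^2+\eta).
\end{equation}

The metric induced by $F$ is $g_2=g_1+\sum_j(d\varphi_j\otimes dl_j+dl_j\otimes d\varphi_j)$, where $l_j(x)=\langle\nu_j,x\rangle$. Since $\nu_j$ is normal at $z_j$, we have $|dl_j|\le C\epsilon$ on the $j$th ball. Thus, for $k\le2$,
\[
|\nabla^k(g_2-g_1)|\le C\tau\epsilon^{-k},\qquad|\nabla^k(g_1-g)|\le C\eta\epsilon^{-k},\qquad\tau=\eta\sqrt{\epsilon/\beta}\le\eta.
\]
Along the segment from $g_1$ to $g_2$, we therefore have $|\dot g|\le C\tau$ and $|\Rm|\le C(1+\eta\epsilon^{-2})\le C\beta/\epsilon$. By Lemma~\ref{lem:shape},
\[
\lambda_\ell(g_2)\ge(1-C\tau)\lambda_\ell(g_1)-C\tau\beta/\epsilon.
\]
Now $\tau\le\eta=\beta^2(\epsilon/\beta)$ and $\tau\beta/\epsilon=\beta^2\sqrt{\epsilon/\beta}$. Together with \eqref{g1}, this gives
\[
\lambda_\ell(g_2)\ge\lambda_\ell(M)+\beta^2\big(2c_0-C\zeta-C\sqrt{\epsilon/\beta}\big),
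\]
and it remains to take $\zeta_0$ small.
\end{proof}

\subsection{Optimality and the threshold}

\begin{theo}\label{lower}
Let $M\subset\BR^n$ be a smooth closed manifold of dimension $d\ge2$, and let $\delta>0$ and $\ell\ge1$. If $s\ge2$, assume that $\lambda_\ell(M)>0$. Call a smooth embedding $F$ \emph{admissible} for $X\subset M$ if it is the identity near $X$ and $\|F-\id\|_{C^s}\le\delta$.
\begin{enumerate}
\item[(a)] If $s\ge3/2$, there is $c>0$ such that every set $X$ of $N\ge1$ points has an admissible $F$ with
\[
|\lambda_\ell(F(M))-\lambda_\ell(M)|\ge cN^{-\min\{s,\,4s-6\}/d}.
\]
\item[(b)] If $1<s<3/2$, then for every finite $X$ the eigenvalue $\lambda_\ell(F(M))$ is unbounded over admissible $F$.
\end{enumerate}
\end{theo}

\begin{proof}
For $s\ge2$, use Proposition~\ref{prop:smooth}. For $3/2\le s<2$, take $\beta=\delta_1^2\epsilon^{2s-3}\le1$. By \eqref{Fnorm}, $\|F-\id\|_{C^s}\le\delta$ for a small fixed $\delta_1$. Moreover, $\epsilon/\beta\le\delta_1^{-2}\zeta^{4-2s}$. So Proposition~\ref{prop:rough} applies with a small $\zeta$ independent of $N$, and $\beta^2=cN^{-(4s-6)/d}$.

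For $s<3/2$, fix an arbitrarily large $\beta=\beta_0$ and let $\zeta\to0$. The right side of \eqref{Fnorm} tends to zero, while the eigenvalue increases by at least $c_0\beta_0^2$.
\end{proof}

To combine the two theorems, define the optimal worst-case error
\[
\mathcal E_\ell(h)=\inf_\Lambda\ \sup_{M,X}|\Lambda(X)-\lambda_\ell(M)|.
\]
The infimum is over all real functions of finite sets. The supremum is over smooth $M\in\mathcal M^s(r,L)$ and finite $X\subset M$ with $h_{X,M}\le h$, so only classical eigenvalues are involved. We take $r$ small and $L$ large enough that the class contains all sufficiently $C^s$-small perturbations of the unit sphere $\mathbb S^d$.

\begin{cor}\label{cor:opt}
Fix $\ell\ge1$. For all small $h$,
\[
\mathcal E_\ell(h)\asymp h^{\min\{s,\,4s-6\}}\ \text{ if }s>\tfrac32,\qquad\mathcal E_\ell(h)\ge c>0\ \text{ if }s=\tfrac32,\qquad\mathcal E_\ell(h)=\infty\ \text{ if }1<s<\tfrac32.
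\]
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{main}. For the lower bounds, choose $X\subset\mathbb S^d$ with $N\le Ch^{-d}$ and fill distance at most $h/2$. The sphere has no nonzero parallel field, so Theorem~\ref{lower} applies. For small $\delta$, an admissible $F$ is $2$-Lipschitz and fixes $X$. Hence $X$ has fill distance at most $h$ in both $\mathbb S^d$ and $F(\mathbb S^d)$. On one of these manifolds, $\Lambda(X)$ errs by at least half the difference of the eigenvalues.
\end{proof}

\begin{remark}
Random sampling does not remove the obstruction for $s<3/2$. Take $\phi$ supported in $(-\varsigma^2,\varsigma^2)$. Then $F=\id$ outside a set of volume $C\varsigma^d$, and $F$ is $2$-Lipschitz for small $\zeta$. So the uniform distributions on $M$ and $F(M)$ are within $C\varsigma^d$ in total variation. Given $N$, choose $\varsigma$ with $CN\varsigma^d\le1/2$, then $\beta$ large, then $\zeta$ small. On one of the two manifolds, any estimator based on $N$ independent uniform points errs by at least $c_0\beta^2/2$ with probability at least $1/4$.
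\end{remark}

\begin{remark}
The Hodge Laplacian behaves differently. By Dodziuk's theorem \cite{Do}, a relative change $O(\eta)$ of the metric in the uniform norm changes each Hodge eigenvalue by a factor $1+O(\eta)$. For fixed $\beta$ and $\epsilon\to0$, the Hodge eigenvalues of $F(M)$ thus converge to those of $M$, while the Bochner eigenvalues do not.
\end{remark}

\section{Summary}

We have shown that the optimal worst-case error for Bochner eigenvalues of an unknown $C^s$ manifold is of order $h^{\min\{s,4s-6\}}$ when $s>3/2$, and that uniform convergence is impossible otherwise. The exponent has a simple origin. Moving a manifold with second fundamental form of size $\kappa$ by a distance $h^s$ changes its metric by $\kappa h^s$. A fixed eigenvalue then changes by at most this amount times the curvature bound $\kappa^2$, and radial bumps show that this loss occurs.

Our upper bound concerns the blended discretization with exact integration. We have not analyzed quadrature or conditioning, and we make no claim about the sharp rate of the original local curved mesh method. For $s\ge3/2$, the lower bounds are worst-case statements. For independent samples, the rate in Corollary~\ref{cor:iid} may be improvable by estimators that exploit the randomness.

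\appendix

\section{Computation of the Connection for Radial Bumps}\label{app:bump}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We have $|\nabla\varphi|^2\le C\eta$ and $|\nabla\varphi||\nabla^2\varphi|\le C\beta$. Hence $g_1=g+O(\eta)$, which gives the bound on $b_{g_1}$. The Levi-Civita connection of the graph metric $g_1$ is
\[
\nabla^{g_1}_\xi W=\nabla_\xi W+\frac{\nabla^2\varphi(\xi,W)}{1+|\nabla\varphi|^2}\nabla\varphi.
\]
Also, $J=I+O(\eta)$ and $\nabla J=-\frac12\nabla(\nabla\varphi\otimes d\varphi)+O(\eta\beta)$. For a unit vector $\xi$, it follows that
\[
J^{-1}\nabla^{g_1}_\xi(JW)=\nabla_\xi W+\tfrac12\Big[\nabla^2\varphi(\xi,W)\nabla\varphi-\langle\nabla\varphi,W\rangle\nabla_\xi\nabla\varphi\Big]+O(\eta\beta|W|).
\]
On the $j$th ball, put $\varrho=\rho_j^2/2$, so that $\nabla^2\varrho=g+O(\epsilon^2)$. Then
\[
\nabla\varphi=\frac{2\tau\phi'}{\epsilon^2}\nabla\varrho,\qquad\nabla^2\varphi=\frac{2\tau\phi'}{\epsilon^2}\nabla^2\varrho+\frac{4\tau\phi''}{\epsilon^4}d\varrho\otimes d\varrho,\qquad\nabla u=\frac12\Big(\frac{2\tau\phi'}{\epsilon^2}\Big)^2\nabla\varrho.
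\]
The terms with $\phi''$ cancel in the bracket. Since $\epsilon^2\le\eta$, we are left with
\[
J^{-1}\nabla^{g_1}_\xi(JW)=\nabla_\xi W+A_\xi W+O(\eta\beta|W|),\qquad A_\xi W:=\langle\xi,W\rangle\nabla u-\langle\nabla u,W\rangle\xi.
\]
As $|A|\le C\beta\le C\beta_0$, this implies
\[
a_{g_1}(JW,JW)\ge\|\nabla W+AW\|^2-C\eta\|W\|_{H^1}^2.
\]
Summing over an orthonormal frame, and using $d\ge2$, we find
\begin{align*}
|AW|^2&=|\nabla u|^2|W|^2+(d-2)\langle\nabla u,W\rangle^2\ge|\nabla u|^2|W|^2,\\
\langle\nabla W,AW\rangle&=\langle\nabla u,\ \nabla_WW-(\dv W)W\rangle.
\end{align*}
For smooth $W$, the Ricci identity gives
\[
\dv\big(\nabla_WW-(\dv W)W\big)=\operatorname{tr}\big((\nabla W)^2\big)-(\dv W)^2+\mathrm{Ric}(W,W).
\]
An integration by parts thus bounds $|\int\langle\nabla W,AW\rangle|$ by $C\|u\|_\infty\|W\|_{H^1}^2\le C\eta\|W\|_{H^1}^2$. This proves the lemma for smooth fields, and the general case follows by density.
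\end{proof}

\section{Proofs of Technical Lemmas}\label{app:tech}

We use the Markov inequality in Kellogg's form \cite{Ke}: a real polynomial $q$ of degree at most $m$ on a Euclidean ball of radius $\rho$ satisfies $\sup|\nabla q|\le m^2\rho^{-1}\sup|q|$. Also, by equivalence of norms and scaling, a polynomial of bounded degree that is $O(h^s)$ on a ball of radius comparable to $h$ has derivatives of order $k$ of size $O(h^{s-k})$ on any concentric ball of comparable radius.

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Choose $z\in M$ with $|z-x_i|\le h^s$, and let $T$ be a $d$-plane at angle $O(\kappa h)$ from $T_zM$. By the inverse function theorem, $M$ is a graph $\{x_i+v+f(v)\}$ over $T$ in a ball of fixed radius, with
\[
\|f\|_{C^s}\le C,\qquad|f(0)|\le Ch^s,\qquad|Df(0)|\le C\kappa h.
\]
For $|v|=O(h)$, it follows that $|Df|\le C\kappa h$ and $|f|\le C\kappa h^2$. Each $y\in K(i)$ can be written as $y=x_i+v_y+f(v_y)+O(h^s)$, where $v_y$ is the projection of $y-x_i$ onto $T$.

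Let $B_0\subset T$ be the closed ball of radius $8m^2h$ about the origin. Given $v\in B_0$, pick $v'$ with $|v'-v|\le2h$ and $|v'|\le8m^2h-2h$. Some $y\in Y$ is within $2h$ of $x_i+v'+f(v')$. Then $y\in K(i)$, $v_y\in B_0$, and $|v_y-v|\le4h$. By the Markov inequality,
\begin{equation}\label{norming}
\sup_{B_0}|q|\le2\max_{y\in K(i)}|q(v_y)|
\end{equation}
for all polynomials of degree at most $m$. Taking inner products with unit vectors extends this to vector-valued polynomials.

First take $T=T_zM$. The plane $T_i$ minimizes the sum of squared distances of the vectors $y-x_i$, $y\in K(i)$, and $K(i)$ has bounded size. Comparison with $T_zM$ gives $|Q_i(y-x_i)|\le C\kappa h^2$, hence $|Q_iv_y|\le C\kappa h^2$. By \eqref{norming} with $q(v)=Q_iv$, the angle between $T_i$ and $T_zM$ is $O(\kappa h)$.

We may now take $T=T_i$ and $f_i=f$. The Taylor polynomial $\bar p$ of $f_i$ at the origin, of degree $\lceil s\rceil-1\le m$, satisfies $|f_i-\bar p|\le C|v|^s$. It also satisfies the derivative bounds claimed for $p_i$. Its residuals on $K(i)$ are $O(h^s)$, so those of the least-squares fit are $O(h^s)$ as well. By \eqref{norming}, $|D^k(p_i-\bar p)|\le Ch^{s-k}$ for $|v|\le30h$. This proves the estimates on $p_i$.

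Finally, tangent planes of $M$ at points $O(h)$ apart differ by $O(\kappa h)$, and $x_j$ is within $h^s$ of the graph of $f_i$. This gives the last two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blend}]
Fix $i$ and work in $U\cap B(x_i,11h)$. Only indices $j$ with $|x_j-x_i|<15h$ contribute to \eqref{Mhat}. For these,
\[
G_j(x)-Q_i(x-x_i)=(Q_j-Q_i)(x-x_j)+Q_i(x_i-x_j)-p_j\big(P_j(x-x_j)\big)
\]
has derivatives of order $k\ge0$ bounded by $C\kappa h^{2-k}$, by Lemma~\ref{lem:fit}. Similarly, those of $\sum_j\psi_jQ_j-Q_i$ are $O(\kappa h^{1-k})$. The spectral projection is a smooth function of the matrix near $Q_i$. So $Q(x)$ is well defined, and $Q-Q_i$ obeys the same bounds. In particular, $Q_i$ is injective on the range of $Q(x)$. In this region, $\hM$ is therefore the zero set of
\[
H(x):=Q_iQ(x)\sum_j\psi_j(x)G_j(x)=Q_i(x-x_i)+E(x),\qquad|D^kE|\le C_k\kappa h^{2-k}.
\]

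Write $x=x_i+v+w$ with $v\in T_i$ and $w\in T_i^\perp$. Every zero has $|w|\le C\kappa h^2<h/2$. The cylinder $\{v\in\mathcal B_i,\ |w|\le h/2\}$ lies within distance $h$ of $M$, hence in $U\cap B(x_i,11h)$. For each $v\in\mathcal B_i$, the map $w\mapsto-E(x_i+v+w)$ is a contraction of $\{|w|\le h/2\}$. Let $\hf_i(v)$ be its fixed point. The implicit function theorem, in variables rescaled by $h$, shows that $\hf_i$ is smooth with $|D^k\hf_i|\le C_kh^{1-k}$. This proves the inclusions for $\Omega_i$. Since $\hM$ is the union of the finitely many compact graphs over $\{|v|\le3h\}$, it is a closed submanifold.

To sharpen the estimates, let $\alpha(v)=x_i+v+p_i(v)$ and $e=\hf_i-p_i$. The point $\alpha(v)$ is within $Ch^s$ of a point of $M$, where $|G_j|=|f_j-p_j|\le Ch^s$. As $|DG_j|\le C$, the polynomial $G_j\circ\alpha$, of degree at most $m^2$, is $O(h^s)$ on $\mathcal B_i$. Its derivatives of order $k$ are thus $O(h^{s-k})$. By the product rule, the same is true of $H\circ\alpha$. Now
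\[
0=H(\alpha+e)=H\circ\alpha+\Theta e,\qquad\Theta=I+\int_0^1\partial_wE(\alpha+te)\,dt,
\]
where $|\Theta-I|\le C\kappa h$ and $|D^k\Theta|\le C_kh^{-k}$. Hence $e=-\Theta^{-1}(H\circ\alpha)$ satisfies $|D^ke|\le C_kh^{s-k}$. With Lemma~\ref{lem:fit}, this gives \eqref{fhat} and $|\hf_i-f_i|\le Ch^s$. The graphs of the $f_i$ and the $\hf_i$ cover $M$ and $\hM$, respectively, so $d_H(M,\hM)\le Ch^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Consider the convex set $Z_i=\{x_i+v+w:|v|<6h,\ |w|<h\}$. A point $x\in Z_i$ is within $2h$ of $\hM$, so its nearest points lie in $\Omega_i$. The function $v'\mapsto\frac12(|v'-v|^2+|\hf_i(v')-w|^2)$ has Hessian $I+O(\kappa h)$ on $\mathcal B_i$. The nearest point is therefore unique, and it is determined by
\[
v'-v+D\hf_i(v')^\top\big(\hf_i(v')-w\big)=0.
\]
After rescaling by $h$, the function $\hf_i$ and its first three derivatives are $O(\kappa h)$. The implicit function theorem shows that $\pi$ is smooth on $Z_i$, with
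\begin{equation}\label{Dpi}
|D\pi-P_i|\le C\kappa h,\qquad|D^2\pi|\le C\kappa.
\end{equation}

By Lemma~\ref{lem:blend}, $d_H(\Sigma,\hM)\le Ch^s$, which bounds $|\pi(x)-x|$. Each $x\in\Sigma$ lies in some $B(x_i,3h)$, and $\Sigma\cap B(x_i,5h)$ lies within $C\kappa h^2$ of the plane $x_i+T_i$, hence in $Z_i$. In its own chart, $\Sigma$ is a graph with slope $O(\kappa h)$ and second derivatives $O(\kappa)$. So, for a unit vector $\xi\in T_x\Sigma$, it contains a point $x+h\xi+O(\kappa h^2)$. It follows that $|Q_i\xi|\le C\kappa h$, and \eqref{Dpi} gives $|D\pi(x)\xi-\xi|\le C\kappa h$. Thus $\pi|_\Sigma$ is a local diffeomorphism.

Suppose that $\pi(x)=\pi(y)$ with $x,y\in\Sigma$. Then $|x-y|\le Ch^s<h$, and the chord $y-x$ is within $C\kappa h|x-y|$ of $T_x\Sigma$. Integrating \eqref{Dpi} along this chord gives $|\pi(x)-\pi(y)|\ge|x-y|/2$, so $x=y$.

Finally, $\pi(\Sigma)$ is open and closed in $\hM$, and it comes within $Ch^s$ of every point of $\hM$. It therefore meets, and hence contains, each of the connected sets $\Omega_i$. So $\pi(\Sigma)=\hM$.
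\end{proof}

\end{document}
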